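# Local Stability of Generic Nash Equilibria for Loss-Averse Agents: A Necessary and Sufficient Condition on the Interaction Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pseudo-gradient dynamics in which each agent lowers its sensitivity while its payoff is falling. Payoffs are twice continuously differentiable. The Nash equilibrium is assumed generic: the game Jacobian is nonsingular with negative definite diagonal blocks, and the marginal externalities along feedback loops are nonzero. For two agents with scalar states, we prove that the equilibrium is locally exponentially stable exactly when the Jacobian has positive determinant, whatever the sensitivities, and we give a convergence rate. Hence the unstable alternative in Yan and Hayakawa's criterion for this case never occurs. For any number of agents, local stability is independent of the sensitivities in all generic games on a given network if and only if every strongly connected component is a single agent or a pair of scalar agents. On every other network, loss aversion destabilizes an open set of strongly monotone quadratic games. Under a spectral condition, we also show that weak loss aversion changes the convergence exponent only at second order.

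## I. Introduction

In a noncooperative system, each agent adjusts its own state to raise its own payoff. The usual continuous-time model is the pseudo-gradient dynamics [3], in which an agent ascends its own gradient at a speed set by a sensitivity parameter. With constant sensitivities, a strongly monotone game is stable however they are chosen (cf. [3]). The same holds for a linearly stable differential Nash equilibrium of two scalar agents [4].

Sensitivities need not be constant, however. Bowling and Veloso [5] let an agent move faster when it is losing. Motivated by prospect theory [6], Yan and Hayakawa [1] studied agents who slow down while their payoffs fall. They considered two scalar agents with quadratic payoffs and assumed that all four modes have complex eigenvalues. They showed that stability is then decided by the sign of an integral $\gamma_{\rm rg}$ of the normalized radial growth rate, which they evaluate numerically.

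Theorem 1 of [1] treats the generic situation (Case 1), where neither payoff is stationary at the equilibrium. Theorems 2 and 4 there treat the degenerate Cases 2 and 3, and an example in Case 2 shows that loss aversion can destabilize. The authors refer to [2] for modes with real eigenvalues; we rely on their description of that work. They outline an extension to nonquadratic payoffs, and they leave open the convergence rate and systems with more agents or higher-dimensional states.

In this paper, we strengthen Theorem 1 of [1] and take up these questions.

1. For two scalar agents in the generic case, the sign of one determinant decides local stability (Theorem 1). Quadratic payoffs and complex eigenvalues are not required, and a convergence rate is explicit.
2. For any number of agents and any state dimensions, we determine exactly which networks make the local stability of all generic equilibria independent of the sensitivities (Theorem 2).
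3. Suppose that the dominant mode is a simple oscillation that is visible in every agent's payoff. Then, on any network, loss aversion of small relative size $\delta$ shifts the convergence exponent by $O(\delta^2)$ (Theorem 3).

Some of our tools are classical. The Lyapunov function has the diagonal form associated with Persidskii systems [7]; the new point is that the payoff-driven switching law produces this structure. The analysis of rings follows a sign change around the loop, as in the theory of monotone cyclic feedback systems [8]. Theorem 3 is proved by averaging.

Section II states the model, and Section III introduces its first-order approximation. Section IV contains the stability results, Section V gives examples, and Section VI concludes. All proofs are in the Appendix.

*Notations.* We write $|\cdot|$ for the Euclidean norm, $\operatorname{co}$ for the convex hull, $\operatorname{int}$ for the interior, and $\nabla_j$ for the gradient in $x_j$. For a symmetric matrix, $P<0$ means negative definite. A sensitivity profile $\alpha=(\alpha_1,\dots,\alpha_N)$ is identified with $\operatorname{diag}[\alpha_1I_{n_1},\dots,\alpha_NI_{n_N}]$.

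## II. Problem Formulation

### A. Noncooperative Systems on a Network

Let agent $i\in\{1,\dots,N\}$ control $x_i\in\mathbb R^{n_i}$, and let $\Gamma$ be a directed graph on the agents. A *game on $\Gamma$* consists of $C^2$ payoffs $J_i$, where $J_i$ depends only on $x_i$ and on those $x_j$ for which $j\to i$ is an arc. A *component* always means a strongly connected component of $\Gamma$.

Let $g_i\triangleq\nabla_iJ_i$ and $g=(g_1,\dots,g_N)$, and suppose that $g(x^*)=0$. Define the game Jacobian and the marginal externalities by

$$M\triangleq Dg(x^*),\qquad e_{ij}\triangleq\nabla_jJ_i(x^*). \tag{1}$$

The blocks of $M$ are written $M_{ij}$, or $m_{ij}$ when they are scalar.

**Assumption 1.** $M_{ii}<0$ for all $i$, and $\det M\neq0$.

**Assumption 2.** $e_{ij}\neq0$ for every arc $j\to i$ whose ends lie in the same component.

Under Assumption 1, $x^*$ is a strict local Nash equilibrium and $z=g(x)$ is a local coordinate. For the games of [1], Assumption 1 is the standing hypothesis and Assumption 2 is Case 1. Cases 2 and 3 have $e_{21}=0$, with $e_{12}=0$ and $e_{12}\ne0$, respectively.

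### B. Loss-Averse Pseudo-Gradient Dynamics

Given sensitivities $0<\alpha_i^{\rm L}\le\alpha_i^{\rm H}$, the agents follow

$$\dot x_i=\alpha_i(t)\,g_i(x), \tag{2}$$

using $\alpha_i^{\rm H}$ while $J_i$ rises and $\alpha_i^{\rm L}$ while it falls. This rule is implicit, because the payoff trends depend on the sensitivities. For $\beta\in\mathcal B\triangleq\prod_i[\alpha_i^{\rm L},\alpha_i^{\rm H}]$, put

$$\dot J_i(x,\beta)\triangleq\sum_j\beta_j\nabla_jJ_i(x)^{\rm T}g_j(x). \tag{3}$$

Let $\mathcal A(x)$ be the set of $\beta\in\mathcal B$ such that, for every $i$, $\beta_i=\alpha_i^{\rm H}$ if $\dot J_i(x,\beta)>0$ and $\beta_i=\alpha_i^{\rm L}$ if $\dot J_i(x,\beta)<0$.

**Definition 1.** A *solution* is an absolutely continuous $x(\cdot)$ that satisfies (2) almost everywhere with a measurable $\alpha(t)\in\operatorname{co}\mathcal A(x(t))$.

This includes the switched trajectories of [1], with their hysteresis and flash switching, and also sliding motions. Solutions are taken to be maximal.

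**Lemma 1.** *A solution exists from every initial state, and it can be continued as long as it remains bounded.*

We call $x^*$ *exponentially stable with rate $\lambda>0$* if, for some $C$, all solutions starting near $x^*$ satisfy $|x(t)-x^*|\le Ce^{-\lambda t}|x(0)-x^*|$. We call it *unstable* if some neighborhood of $x^*$ is left by solutions starting arbitrarily close to $x^*$.

## III. First-Order Model of the Utility Trends

In the coordinate $z=g(x)$, the leading terms of (2) and (3) give

$$\dot z=M\alpha z,\qquad \alpha\in\operatorname{co}\mathcal A_D(z),\qquad \sigma_i(z,\beta)\triangleq\sum_j\beta_je_{ij}^{\rm T}z_j. \tag{4}$$

Here $D=(M,(e_{ij}),\alpha^{\rm L},\alpha^{\rm H})$ denotes the *data*, and $\mathcal A_D(z)$ is defined like $\mathcal A(x)$ with $\sigma_i$ in place of $\dot J_i$. The model (4) is positively homogeneous. It makes sense, and Lemma 1 holds for it, for any matrix $M$ and any vectors $e_{ij}$.

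**Definition 2.** A closed cone $\mathcal C\ne\{0\}$ is *expanding* for (4) if, for some norm $\|\cdot\|$, every solution with $z(0)\in\mathcal C\setminus\{0\}$ has a time $t$ at which $z(t)\in\operatorname{int}\mathcal C$ and $\|z(t)\|>\|z(0)\|$.

**Lemma 2.** *Suppose that $\mathcal C$ is expanding for the data $D_0$. Then $D_0$ has a neighborhood $\mathcal U$ with the following properties.*

1) *The cone $\mathcal C$ is expanding for all data in $\mathcal U$.*

2) *If a game satisfies Assumption 1 and has data in $\mathcal U$, then $x^*$ is unstable. More precisely, some neighborhood of $x^*$ is left by every solution that starts in it with $g(x(0))\in\mathcal C\setminus\{0\}$.*

## IV. Stability Analysis

### A. Two Agents with Scalar States

Consider two scalar agents with $e_{12}e_{21}\ne0$. To first order, each agent's payoff trend is determined by the direction in which the *other* agent moves. For $\{i,j\}=\{1,2\}$, define

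$$\hat\alpha_i(z_j)\triangleq\begin{cases}\alpha_i^{\rm H},&e_{ij}z_j>0,\\ \alpha_i^{\rm L},&e_{ij}z_j\le0.\end{cases} \tag{5}$$

For weights $w_1,w_2>0$, let

$$V\triangleq\frac{w_1z_1^2}{\hat\alpha_2(z_1)}+\frac{w_2z_2^2}{\hat\alpha_1(z_2)}. \tag{6}$$

Each denominator jumps only where its numerator vanishes, so $V$ is continuously differentiable. Let $\lambda^*$ be the smaller root of

$$(\lambda+\alpha_1^{\rm L}m_{11})(\lambda+\alpha_2^{\rm L}m_{22})=\alpha_1^{\rm L}\alpha_2^{\rm L}\max\{m_{12}m_{21},0\}. \tag{7}$$

Under Assumption 1, $\lambda^*>0$ whenever $m_{11}m_{22}>m_{12}m_{21}$. The next lemma allows the pair to belong to a larger network.

**Lemma 3.** *Let Assumptions 1 and 2 hold, and let $\{1,2\}$ be a component of two scalar agents with $m_{11}m_{22}>m_{12}m_{21}$. Let $u$ collect the $g_j(x)$ of the other agents that have an arc into the pair. For each $\lambda\in(0,\lambda^*)$, there are $w_1,w_2,c>0$ such that, along every solution near $x^*$,*

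$$\dot V\le-2\lambda V+c|u|^2\quad\text{almost everywhere.}$$

**Theorem 1.** *Consider two scalar agents with $C^2$ payoffs satisfying Assumption 1 and $e_{12}e_{21}\neq0$. For all sensitivities $0<\alpha_i^{\rm L}\le\alpha_i^{\rm H}$, the following hold.*

1) *If $\det M>0$, then $x^*$ is exponentially stable with every rate $\lambda\in(0,\lambda^*)$.*

2) *If $\det M<0$, then $x^*$ is unstable.*

The guaranteed rate does not depend on the high sensitivities. A related cancellation evaluates the integral used in [1].

**Proposition 1.** *Assume the hypotheses of Theorem 1 of [1]. Let $\psi_k<0$ be the real part of the eigenvalues of mode $k$, and let $T_k>0$ be the time that (4) spends in that mode during one revolution. Then*

$$\gamma_{\rm rg}=\operatorname{sgn}(m_{21})\sum_k\psi_kT_k.$$

**Remark 1.** In that setting $m_{12}m_{21}<0$, so $m_{12}\gamma_{\rm rg}>0$ and $m_{21}\gamma_{\rm rg}<0$ always hold. This is the stable alternative of Theorem 1 of [1]. The changes of stability considered possible in Remarks 7 and 8 of [1] therefore cannot happen within Case 1.

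The next result shows exactly when the condition $e_{12}e_{21}\ne0$ is needed for stability.

**Proposition 2.** *Fix $M\in\mathbb R^{2\times2}$ satisfying Assumption 1 for two scalar agents, and let $\kappa\triangleq m_{12}m_{21}/(m_{11}m_{22})$.*

1) *If $-1\le\kappa<1$, then the equilibrium of every quadratic game with Jacobian $M$ is globally exponentially stable, for all externalities and sensitivities.*

2) *If $\kappa<-1$, then for every value of $e_{12}$ there is a quadratic game with Jacobian $M$ and $e_{21}=0$ whose equilibrium is unstable for suitable sensitivities.*

**Remark 2.** Part 2) of Theorem 1 is proved without using the externalities. Thus $M$ alone guarantees local stability exactly for $\kappa<1$ in Case 1, and exactly for $-1\le\kappa<1$ in Cases 2 and 3.

### B. Networks of Agents

Two small networks show how Theorem 1 fails in higher dimension. The first is a ring of $q\ge3$ scalar agents with

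$$J_i=-\tfrac12x_i^2+\mu x_ix_{i-1}+e_ix_{i-1},\qquad x_0\triangleq-x_q,\quad\mu>0. \tag{8}$$

The largest eigenvalue of $(M+M^{\rm T})/2$ is $-1+\mu\cos(\pi/q)$. Hence the game is strongly monotone, that is, $M+M^{\rm T}<0$, exactly under the secant condition $\mu<\sec(\pi/q)$ (see [9]). Loss aversion lowers the stability threshold to $1$.

**Proposition 3.** *Consider (8) with $q\ge3$. If $\mu<1$, then the origin is globally exponentially stable for all $e_i$ and all sensitivities. If $\mu>1$, then there are $e_i\in\{-1,1\}$ and sensitivities for which (4) has an expanding cone.*

The second network is the path $2\leftrightarrow1\leftrightarrow3$, with

$$\begin{aligned}
J_1&=-\tfrac\eta2x_1^2+x_1x_2+\left(1-\tfrac1\varepsilon\right)x_2+\tfrac1{\varepsilon\eta}x_3,\\
J_2&=-\tfrac\varepsilon2x_2^2-x_1x_2+x_1,\\
J_3&=-\tfrac\eta2x_3^2-\eta x_1x_3+x_1.
\end{aligned} \tag{9}$$

Since $x^{\rm T}Mx=-\eta(x_1^2+x_1x_3+x_3^2)-\varepsilon x_2^2$, this game is strongly monotone for all $\varepsilon,\eta>0$.

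**Proposition 4.** *Fix any $\alpha_1^{\rm L}<\alpha_1^{\rm H}$ and $\alpha_2^{\rm L}<\alpha_2^{\rm H}$, and give agent 3 the sensitivities of agent 2. If $\varepsilon>0$ is small enough, and $\eta>0$ is then small enough, the model (4) of (9) has an expanding cone. The same holds if agents 2 and 3 are merged into one agent with state $(x_2,x_3)$ and payoff $J_2+J_3$.*

Our main result says that these are the only obstructions.

**Theorem 2.** *Fix a directed graph $\Gamma$ and state dimensions $n_1,\dots,n_N$.*

1) *Suppose that every component is a single agent or a pair of scalar agents. Consider any game on $\Gamma$ satisfying Assumptions 1 and 2, with any sensitivities. Then $x^*$ is exponentially stable if $M$ is Hurwitz, and unstable otherwise. In the stable case, one may take any positive rate that is smaller than $\lambda^*$ for each pair and smaller than $-\alpha_i^{\rm L}\lambda_{\max}(M_{ii})$ for each single-agent component.*

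2) *Suppose that some component is of neither kind. Then there is a nonempty open set of quadratic games on $\Gamma$ and sensitivities for which Assumptions 1 and 2 hold, $M+M^{\rm T}<0$, and $x^*$ is unstable.*

**Remark 3.** In part 2), every constant sensitivity profile gives global exponential stability, with Lyapunov function $\sum_i|x_i-x_i^*|^2/\alpha_i$. The instability is therefore caused by loss aversion. It also survives small perturbations of the payoffs, unlike the instability in [1] (see Example 2).

**Remark 4.** Suppose that $\Gamma$ contains a two-way path on three agents, or two mutually dependent agents one of which has a vector state. By Proposition 4, all ratios $\alpha_i^{\rm H}/\alpha_i^{\rm L}$ in part 2) can then be taken arbitrarily close to $1$.

### C. Discussion on Weak Loss Aversion

Part of the two-agent cancellation persists on general networks. Fix mean sensitivities $\bar\alpha_i>0$, and let

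$$\alpha_i^{\rm H}=\bar\alpha_i(1+\delta_i),\qquad\alpha_i^{\rm L}=\bar\alpha_i(1-\delta_i),\qquad0\le\delta_i\le\delta.$$

The vector field changes by a relative amount of order $\delta$, but the exponent changes much less.

**Theorem 3.** *Consider a game on any network satisfying Assumption 1. Suppose that the rightmost eigenvalues of $M\bar\alpha$ form one simple pair $\psi\pm\mathrm j\omega$ with $\omega>0$. Suppose also that none of the linear forms $\sigma_i(\cdot,\bar\alpha)$ vanishes identically on the corresponding real invariant plane.*

*Then there are $c,\delta_0>0$, locally uniform in $(M,(e_{ij}),\bar\alpha)$, with the following property. For $0<\delta\le\delta_0$, there are a neighborhood of $x^*$, a constant $C$, and a cone $\mathcal C$ with nonempty interior such that, while a solution remains in the neighborhood,*

$$|x(t)-x^*|\le Ce^{(\psi+c\delta^2)t}|x(0)-x^*|,$$

*and, if $g(x(0))\in\mathcal C$,*

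$$|x(t)-x^*|\ge C^{-1}e^{(\psi-c\delta^2)t}|x(0)-x^*|.$$

*In particular, $x^*$ is exponentially stable if $\psi<-c\delta^2$ and unstable if $\psi>c\delta^2$.*

## V. Illustrative Examples

*Example 1.* The first example of [1] has

$$M=\begin{bmatrix}-2&-4\\3&-2\end{bmatrix},\qquad e_{12}=20,\qquad e_{21}=-15,\qquad\alpha_1^{\rm L}=\alpha_2^{\rm L}=1.$$

Theorem 1 gives exponential stability with every rate below $2$, for all values of the high sensitivities.

*Example 2.* The second example of [1] has

$$M=\begin{bmatrix}-2&4\\-4&-2\end{bmatrix},\qquad e_{12}=e_{21}=0,\qquad\alpha_1^{\rm L}=\alpha_2^{\rm L}=1.$$

It is shown there to be unstable for $\alpha_1^{\rm H}=6$ and $\alpha_2^{\rm H}=9$. Add $\epsilon x_2$ to $J_1$ and $\epsilon x_1$ to $J_2$, with any $\epsilon\ne0$. The equilibrium and the four mode matrices are unchanged, but Theorem 1 now gives exponential stability with every rate below $2$. The substitution $x=\epsilon y$ shows that the region of attraction scales with $\epsilon$.

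*Example 3.* Take (8) with $q=3$, $\mu=3/2$, and $(e_1,e_2,e_3)=(1,-1,1)$. Since $\mu<\sec(\pi/3)=2$, all constant sensitivities give global convergence. Now let $\alpha_i^{\rm H}=1$ and $\alpha_i^{\rm L}=\varepsilon$. This is the construction in the proof of Proposition 3. For small $\varepsilon$, the equilibrium is therefore unstable, and it remains unstable under small changes of the coefficients.

## VI. Conclusion

For two scalar agents, loss aversion has no effect on the local stability of a generic Nash equilibrium. This property holds for all generic games on a network exactly when each component is a single agent or a scalar pair.

Some questions remain. For a fixed game on any other network, Theorem 3 covers only weak loss aversion, and we have no general criterion for large sensitivity ratios. For a fixed degenerate two-agent game with $\kappa<-1$, our results do not replace Theorems 2 and 4 of [1]. We also do not characterize global stability of generic two-agent games with $\kappa<-1$.

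## References

[1] Y. Yan and T. Hayakawa, "Stability analysis of Nash equilibrium for 2-agent loss-aversion-based noncooperative switched systems," arXiv:2012.07416.

[2] Y. Yan and T. Hayakawa, "Loss-averse behavior may destabilize Nash equilibrium: Generalized stability results for noncooperative agents," in *Proc. IEEE Conf. Decision and Control*, 2021.

[3] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave N-person games," *Econometrica*, vol. 33, 1965.

[4] B. J. Chasnov, D. Calderone, B. Açıkmeşe, S. A. Burden, and L. J. Ratliff, "Stability of gradient learning dynamics in continuous games: Scalar action spaces," arXiv:2011.03650.

[5] M. Bowling and M. Veloso, "Convergence of gradient dynamics with a variable learning rate," in *Proc. Int. Conf. Machine Learning*, 2001.

[6] D. Kahneman and A. Tversky, "Prospect theory: An analysis of decision under risk," *Econometrica*, vol. 47, 1979.

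[7] E. Kaszkurewicz and A. Bhaya, *Matrix Diagonal Stability in Systems and Computation*. Birkhäuser, 2000.

[8] J. Mallet-Paret and H. L. Smith, "The Poincaré–Bendixson theorem for monotone cyclic feedback systems," *J. Dynam. Differential Equations*, vol. 2, 1990.

[9] M. Arcak and E. D. Sontag, "Diagonal stability of a class of cyclic systems and its connection with the secant criterion," *Automatica*, vol. 42, 2006.

[10] J.-P. Aubin and A. Cellina, *Differential Inclusions*. Springer, 1984.

## Appendix

Differential inequalities are understood to hold almost everywhere.

***Proof of Lemma 1.*** The elements of $\mathcal A(x)$ are the fixed points of the continuous map that sends $\beta$ to the projection of $(\beta_i+\dot J_i(x,\beta))_i$ onto $\mathcal B$. By Brouwer's theorem, $\mathcal A(x)$ is nonempty. The map $\mathcal A$ is bounded and has a closed graph.

Hence $x\mapsto\{\beta g(x):\beta\in\operatorname{co}\mathcal A(x)\}$ is upper semicontinuous with nonempty compact convex values. Such an inclusion has local solutions, which continue while they are bounded [10]. Filippov's measurable selection lemma supplies $\alpha(t)$. $\square$

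***Proof of Lemma 2.*** Call $z(\cdot)$ an *$\eta$-solution* if it solves (4) on $[0,\infty)$ with continuous time-varying data $D(t)$ that stay within distance $\eta$ of $D_0$. Positive multiples and forward time shifts of $\eta$-solutions are $\eta$-solutions.

We claim that, for some $\eta>0$, every $\eta$-solution starting in $\mathcal C\setminus\{0\}$ reaches a point of $\operatorname{int}\mathcal C$ with norm at least $(1+\eta)\|z(0)\|$. Otherwise, there are counterexamples $(z^m,\alpha^m)$ for $\eta=1/m$ with $\|z^m(0)\|=1$. They satisfy a common bound $|\dot z^m|\le c|z^m|$. Along a subsequence, $z^m\to z$ locally uniformly and $\alpha^m\to\alpha$ weakly in $L^2_{\rm loc}$. The limit satisfies $\dot z=M\alpha z$ with the matrix of $D_0$, and $z(0)\in\mathcal C$ has norm $1$.

The map $(D,z)\mapsto\mathcal A_D(z)$ is locally bounded with closed graph. Thus, for almost every $t$, the distance from $\alpha^m(t)$ to $\operatorname{co}\mathcal A_{D_0}(z(t))$ tends to zero. By Mazur's lemma, $\alpha(t)$ belongs to this set, so $z$ solves (4) for $D_0$. At some time, $z(t)\in\operatorname{int}\mathcal C$ and $\|z(t)\|>1$. This contradicts the choice of $z^m$ for large $m$, and proves the claim.

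Let $\mathcal U$ consist of the data within $\eta/2$ of $D_0$. Part 1) follows from the claim. For part 2), choose a bounded neighborhood of $x^*$ on which $(Dg(x),(\nabla_jJ_i(x)))$ stays within $\eta/2$ of its value at $x^*$. If a solution never leaves this neighborhood, then $z=g(x)$ is a bounded $\eta$-solution. Repeated use of the claim excludes this when $z(0)\in\mathcal C\setminus\{0\}$. Such initial states accumulate at $x^*$ because $g$ is a local diffeomorphism. $\square$

***Proof of Lemma 3.*** Write $\bar z=(z_1,z_2)$ and $v=(\alpha_1z_1,\alpha_2z_2)$, and let $\bar M$ be the block of $M$ belonging to the pair. Fix $\lambda'\in(\lambda,\lambda^*)$. By (7), the matrix

$$M'=\bar M+\lambda'\operatorname{diag}[1/\alpha_1^{\rm L},1/\alpha_2^{\rm L}]$$

has negative diagonal entries whose product exceeds $\max\{m_{12}m_{21},0\}$. Therefore $WM'+M'^{\rm T}W<0$ for a suitable positive $W=\operatorname{diag}[w_1,w_2]$. If $m_{12}m_{21}\ne0$, take $(w_1,w_2)=(|m_{21}|,|m_{12}|)$. Otherwise $M'$ is triangular, and a sufficiently small or large ratio $w_1/w_2$ works. Since $\alpha_i\ge\alpha_i^{\rm L}$,

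$$v^{\rm T}W\bar Mv\le-\lambda'\sum_iw_iv_i^2/\alpha_i^{\rm L}\le-\lambda'v^{\rm T}W\bar z. \tag{10}$$

Uniformly in $\beta\in\mathcal B$,

$$\dot J_1(x,\beta)=\beta_1z_1^2+\beta_2\nabla_2J_1(x)\,z_2+O(|u|).$$

Near $x^*$, the factor $\nabla_2J_1(x)$ has the sign of $e_{12}$ and modulus at least $|e_{12}|/2$. So there is $c_1$ such that, if $|z_2|>c_1(z_1^2+|u|)$, every profile in $\operatorname{co}\mathcal A(x)$ has $\alpha_1=\hat\alpha_1(z_2)$. If this inequality fails, then $z_2$ is itself $O(z_1^2+|u|)$. In both cases,

$$\frac{z_2}{\hat\alpha_1(z_2)}=\frac{z_2}{\alpha_1}+O(|\bar z|^2+|u|).$$

The same argument applies to the other agent. Hence

$$\phi\triangleq\left(\frac{z_1}{\hat\alpha_2(z_1)},\frac{z_2}{\hat\alpha_1(z_2)}\right)=\frac{v}{\alpha_1\alpha_2}+O(|\bar z|^2+|u|). \tag{11}$$

We also have $|\phi|=O(|\bar z|)$ and $\dot{\bar z}=\bar Mv+o(1)|\bar z|+O(|u|)$, where $o(1)\to0$ as $x\to x^*$. Let $\mathcal E$ denote any term of size $o(1)|\bar z|^2+O(|\bar z||u|)$. By (11),

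$$V=\phi^{\rm T}W\bar z=\frac{v^{\rm T}W\bar z}{\alpha_1\alpha_2}+\mathcal E,\qquad
\dot V=2\phi^{\rm T}W\dot{\bar z}=\frac{2v^{\rm T}W\bar Mv}{\alpha_1\alpha_2}+\mathcal E.$$

Now (10) gives $\dot V\le-2\lambda'V+\mathcal E$. Since $V$ is comparable to $|\bar z|^2$, the result follows by shrinking the neighborhood and applying Young's inequality. $\square$

***Proof of Theorem 1.*** If $\det M>0$, apply Lemma 3 with $u=0$. Near $x^*$, the function $V$ is comparable to $|x-x^*|^2$, which proves 1).

If $\det M<0$, then $m_{12}m_{21}>0$. With $W=\operatorname{diag}[|m_{21}|,|m_{12}|]$, the matrix $WM$ is symmetric and indefinite. Put $\tilde x=x-x^*$ and $P=\tilde x^{\rm T}WM\tilde x$. For any measurable $\alpha(t)\in\mathcal B$, near $x^*$,

$$\dot P=2(M\tilde x)^{\rm T}W\alpha\bigl(M\tilde x+o(|\tilde x|)\bigr)\ge c|\tilde x|^2\ge c'P,$$

with $c,c'>0$. Every solution starting near $x^*$ with $P>0$ therefore leaves a fixed neighborhood. $\square$

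***Proof of Proposition 1.*** In the coordinate $z=M(x-x^*)$, the piecewise linearized system of [1] is (4), and its modes are given by (5). Define

$$F=\frac{\det[z,M\alpha z]}{\alpha_1\alpha_2}.$$

This is nonzero for $z\neq0$, because no mode has a real eigenvector. Within mode $k$, Liouville's formula gives $\dot F=2\psi_kF$.

On $z_2=0$, only $\alpha_1$ switches, and $F=m_{21}z_1^2/\alpha_2$. On $z_1=0$, only $\alpha_2$ switches, and $F=-m_{12}z_2^2/\alpha_1$. Thus $F$ does not jump at a switch. Since $F$ is homogeneous of degree two, one revolution multiplies $|x-x^*|$ by $\exp(\sum_k\psi_kT_k)$.

By definition, $\gamma_{\rm rg}$ is the logarithm of the radial gain when the polar angle of $x-x^*$ increases by $2\pi$. The motion is counterclockwise for $m_{21}>0$ and clockwise for $m_{21}<0$ [1, Lemma 2]. This gives the formula. $\square$

***Proof of Proposition 2.*** For quadratic games, $\dot z=M\alpha z$ holds exactly. Absorb $|m_{ii}|$ into $\alpha_i$ and rescale $z_2$, so that the diagonal entries become $-1$. If $|\kappa|<1$, the scaling can make both off-diagonal entries smaller than $1$ in modulus. If $\kappa\le-1$, it can make them $\mu$ and $-\mu$, where $\mu=\sqrt{-\kappa}$.

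1) For $|\kappa|<1$, diagonal dominance makes $|z_1|+|z_2|$ decay exponentially. For $\kappa=-1$, its derivative is $-2\alpha_1|z_1|$ where $z_1z_2>0$, and $-2\alpha_2|z_2|$ where $z_1z_2<0$. The axes are crossed transversally. So this norm strictly decreases along every nonzero solution of $\dot z\in\{M\beta z:\beta\in\mathcal B\}$. The solutions on $[0,1]$ with unit initial norm form a compact set. The decrease is therefore uniform, and homogeneity gives exponential decay.

2) Here $\mu>1$. Let $\alpha_1^{\rm L}=\alpha_1^{\rm H}=1$, so that $e_{12}$ is irrelevant, and let $\alpha_2^{\rm L}=\varepsilon$ and $\alpha_2^{\rm H}=1/\varepsilon$. In the original variables, choose $J_2=g_2^2/(2m_{22})$. Then $e_{21}=0$, and $J_2$ rises exactly when $|z_2|$ falls. The dynamics are

$$\dot z_1=-z_1+\mu\alpha_2z_2,\qquad\dot z_2=-\mu z_1-\alpha_2z_2.$$

Start from $(1,0)$ with $\alpha_2=\varepsilon$. The eigenvalues are $-\nu_1$ and $-\nu_2$, where

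$$\nu_1=(1+\mu^2)\varepsilon+O(\varepsilon^2),\qquad\nu_2=1-\mu^2\varepsilon+O(\varepsilon^2).$$

We have $z_2=-\mu(e^{-\nu_1t}-e^{-\nu_2t})/(\nu_2-\nu_1)$. Hence $|z_2|$ increases to a maximum $d=\mu+o(1)$ as $\varepsilon\to0$, at which $z=d(\varepsilon/\mu,-1)$.

Agent 2 now switches to $1/\varepsilon$. In the time $s=t/\varepsilon$, measured from the switch, the eigenvalues are again $-\nu_1$ and $-\nu_2$, and

$$z_2=d\bigl(c_1e^{-\nu_1s}-(1+c_1)e^{-\nu_2s}\bigr),\qquad c_1=\frac{1-\varepsilon^2-\nu_2}{\nu_2-\nu_1}=\mu^2\varepsilon+O(\varepsilon^2).$$

Thus $z_2$ increases monotonically to $0$, which it reaches at $s=O(\log(1/\varepsilon))$. During this time $z_1$ is bounded, and $\frac{d}{ds}(z_1+\mu z_2)=-\varepsilon(1+\mu^2)z_1$. The endpoint is therefore $(-\mu^2+o(1),0)$. By symmetry and homogeneity this motion repeats, with a growth factor above $1$ when $\varepsilon$ is small. $\square$

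***Proof of Proposition 3.*** If $\mu<1$, then $\frac{d}{dt}\sum_i|z_i|\le-(1-\mu)\sum_i\alpha_i|z_i|$, which gives the first claim. Assume from now on that $\mu>1$.

*Step 1: construction.* Extend the indices to $\mathbb Z$ by $z_{p+q}=-z_p$ and $\alpha_{p+q}=\alpha_p$. Call $p$ *slow* if $p\in\{0,q-1,2q-2\}+2q\mathbb Z$, and *fast* otherwise. Because $q\ge3$:

- (P1) consecutive slow indices differ by at most $q-1$;
- (P2) if $b$ is slow, then $b+q$ is fast.

Put $a_p=\varepsilon$ for slow $p$ and $a_p=1$ for fast $p$, where $\varepsilon>0$ is small. For $1\le i\le q$, let $\{\alpha_i^{\rm L},\alpha_i^{\rm H}\}=\{a_i,a_{i+q}\}$. Take $e_i=1$ if $a_i\ge a_{i+q}$, and $e_i=-1$ otherwise. Since $\sigma_i=e_i\alpha_{i-1}z_{i-1}$, we obtain

$$\alpha_p=a_p\quad\text{whenever }z_{p-1}>0,\qquad p\in\mathbb Z.$$

With $y_p=\mu^{-p}z_p$, $f_p=\alpha_py_p$, and $K=\mu^q>1$, the model becomes

$$\dot y_p=f_{p-1}-f_p,\qquad y_p=-Ky_{p+q}. \tag{12}$$

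Let $\|z\|=\sum_{p=0}^{q-1}|y_p|$ and

$$\mathcal C=\{z:\ y_0,\dots,y_{q-1}\ge0,\ \ y_p\le2\varepsilon\|z\|\text{ for }1\le p\le q-2\}.$$

Consider any solution starting in $\mathcal C$ with $\|z(0)\|=1$.

*Step 2: stages.* The solution is in *stage $m$* while $y_m>0$ and $y_{m+1},\dots,y_h\ge0$, where $h=m+q-1$. Call $\{m,\dots,h\}$ the *window*. By (12), all variables in the window are positive once the stage has begun. Hence $\alpha_p=a_p$ for $m<p\le h$, and $\alpha_m=a_{m+q}$.

The stage ends when $y_m$ reaches zero. Stage $m+1$ then begins, and the new index enters the window with value zero. If $y_0=\dots=y_{m-1}=0<y_m$ initially, we regard stages $0,\dots,m-1$ as having length zero.

The window sum $S=\sum_{p=m}^hy_p$ is continuous across stages, and

$$\dot S=-(1+K)f_h,\qquad\dot y_m=-f_m-Kf_h. \tag{13}$$

In particular, $S\le1$.

*Step 3: a bound on $f_h$.* Let $0\le b<b'$ be consecutive slow indices. Before stage $b$ begins, $f_b=\varepsilon y_b\le\varepsilon$ whenever $b$ is in the window. A fast index $p\in(b,b')$ either starts in the window with $y_p\le2\varepsilon$, or enters it with $y_p=0$. It then obeys $\dot y_p=f_{p-1}-y_p$.

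By induction on $p$, the following holds for each such $p$ in the window, up to and including the start of stage $b$:

$$y_p\le2\varepsilon,\qquad\text{and}\qquad y_p\le\varepsilon\ \text{ if }b\ge q. \tag{14}$$

By (P1), the interval $(m,h]$ always contains a slow index. Applying these bounds with the last such index gives $0\le f_h\le2\varepsilon$ in every stage.

*Step 4: the loss of $S$ is small.* Consider stage $b$ with $b$ slow, and measure time from its start. By (P2), $\alpha_b=1$. Then (13) gives $K\int_0^te^sf_h\,ds\le y_b(0)\le1$ throughout the stage. By the Cauchy–Schwarz inequality,

$$\int_0^tf_h\,ds\le\Bigl(\int_0^te^sf_h\,ds\Bigr)^{1/2}\Bigl(\int_0^te^{-s}f_h\,ds\Bigr)^{1/2}\le\sqrt{2\varepsilon}. \tag{15}$$

Suppose that the stage ends at time $T$. Integrating backward from $y_b(T)=0$ gives

$$y_b(T-s)\le\min\{1,2K\varepsilon e^s\}\le\sqrt{2K\varepsilon}\,e^{s/2}.$$

For $0<l<b'-b$, variation of constants and (14) yield

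$$y_{b+l}(T)\le2\varepsilon+\int_0^T\frac{s^{l-1}e^{-s}}{(l-1)!}\,y_b(T-s)\,ds\le2\varepsilon+2^l\sqrt{2K\varepsilon}. \tag{16}$$

In the stages $b<m<b'$, the nonnegative sum $Q=\sum_{p=m}^{b'-1}y_p$ is continuous and satisfies $\dot Q=-Kf_h-f_{b'-1}\le-Kf_h$. By (16), its initial value is $O(\sqrt\varepsilon)$. So the integral of $f_h$ over these stages is also $O(\sqrt\varepsilon)$. Together with (13) and (15), this gives

$$S\ge1-O(\sqrt\varepsilon)$$

throughout those of the stages $0,\dots,2q-1$ that occur. The constant depends only on $q$ and $\mu$. Fix $\varepsilon$ so small that this lower bound exceeds $\max\{1/2,K^{-2}\}$.

*Step 5: return to the cone.* Suppose that one of these stages lasted forever. Then $f_h$ would be integrable by (13). For $m<p\le h$, (12) gives $\int f_{p-1}\le1+\int f_p$. Every variable in the window would thus be integrable, contradicting $S>1/2$.

Hence stage $2q$ begins in finite time. Since $y_p=K^2y_{p+2q}$, at that time $\|z\|=K^2S>1$. By (14) with $b=2q$,

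$$y_p\le K^2\varepsilon<2\varepsilon\|z\|,\qquad1\le p\le q-2.$$

Immediately afterward, $y_0,\dots,y_{q-1}$ are all positive. Thus $z\in\operatorname{int}\mathcal C$ and $\|z\|>1$. $\square$

***Proof of Proposition 4.*** With $w=z_3/\eta$, the model (4) reads

$$\dot z_1=-\eta\alpha_1z_1+\alpha_2z_2,\qquad\dot z_2=-\alpha_1z_1-\varepsilon\alpha_2z_2,\qquad\dot w=-\alpha_1z_1-\eta\alpha_3w,$$

$$\sigma_1=(1-1/\varepsilon)\alpha_2z_2+\alpha_3w/\varepsilon,\qquad\sigma_2=\sigma_3=\alpha_1z_1.$$

This is again of the form (4), with data continuous at $\eta=0$. By Lemma 2, it suffices to find an expanding cone for $\eta=0$ and small fixed $\varepsilon>0$.

For $\eta=0$, the quantity $u=(w-z_2)/\varepsilon-z_1$ is constant. Where $z_1\ne0$, we have $\alpha_2=\alpha_3$, and hence $\sigma_1=\alpha_2(z_1+z_2+u)$. We obtain the planar system

$$\dot z_1=\alpha_2z_2,\qquad\dot z_2=-\alpha_1z_1-\varepsilon\alpha_2z_2. \tag{17}$$

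Here $\alpha_2$ is high or low according to the sign of $z_1$. Off the line $z_1=0$, $\alpha_1$ is high or low according to the sign of $z_1+z_2+u$.

First set $\varepsilon=u=0$ in (17). The orbit from $(0,1)$ passes through the modes HH, LH, LL, and HL, and returns to a point $(0,R)$ with $R>0$. Each mode conserves $\alpha_1z_1^2+\alpha_2z_2^2$. Matching on the switching lines $z_1=0$ and $z_1+z_2=0$ gives

$$R^2=\frac{(\alpha_1^{\rm L}+\alpha_2^{\rm H})(\alpha_1^{\rm H}+\alpha_2^{\rm L})}{(\alpha_1^{\rm H}+\alpha_2^{\rm H})(\alpha_1^{\rm L}+\alpha_2^{\rm L})}
=1+\frac{(\alpha_1^{\rm H}-\alpha_1^{\rm L})(\alpha_2^{\rm H}-\alpha_2^{\rm L})}{(\alpha_1^{\rm H}+\alpha_2^{\rm H})(\alpha_1^{\rm L}+\alpha_2^{\rm L})}>1.$$

Both lines are crossed transversally, in the same direction for all positive sensitivities. Indeed, $\dot z_1=\alpha_2z_2$ on the first line, and $\dot z_1+\dot z_2=-(\alpha_1+\alpha_2)z_1$ on the second. Nearby solutions are therefore unique and depend continuously on $(\varepsilon,u,z_1(0))$.

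Choose $\rho\in(0,1)$ such that, whenever $\varepsilon,|u|,|z_1(0)|\le\rho$, the solution from $(z_1(0),1)$ reaches a point $(0,R')$ with $R'>1$. By homogeneity and the conservation of $u$, the cone

$$\{|z_1|\le\rho z_2,\ |u|\le\rho z_2\}$$

is expanding in the norm $\max\{|z_1|,|z_2|,|u|\}$.

If agents 2 and 3 are merged, then $\alpha_2=\alpha_3$ identically, and the merged agent has trend $2\alpha_1z_1$. The same proof applies. $\square$

***Proof of Theorem 2.*** 1) Number the components so that arcs between them lead from lower to higher numbers. Then $M$ is block triangular. The single-agent blocks are negative definite. The pair blocks have negative trace and nonzero determinant. Hence $M$ is Hurwitz exactly when every pair block has positive determinant.

Suppose that $M$ is Hurwitz, and fix a positive $\lambda$ below the stated bound. For a pair, let $V_l$ be the function from Lemma 3. For a single agent $i$, let $V_l=|z_i|^2$. In the latter case, $\dot z_i=\alpha_i(M_{ii}+o(1))z_i$ plus terms bounded by a multiple of the norms of the $z_j$ in earlier components. Lemma 3 and Young's inequality give, near $x^*$,

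$$\dot V_l\le-2\lambda V_l+c\sum_{l'<l}V_{l'}$$

for every component. For $0<\epsilon<1/2$, the function $U=\sum_l\epsilon^lV_l$ satisfies $\dot U\le-(2\lambda-2c\epsilon)U$ and is comparable to $|x-x^*|^2$. Since $\epsilon$ can be arbitrarily small, all the claimed rates follow.

If $M$ is not Hurwitz, some pair has negative determinant. The other agents from which this pair can be reached form a closed subsystem. If they start at their equilibrium values, they stay there by Gronwall's inequality. The instability argument in Theorem 1, which allows arbitrary measurable sensitivities in $\mathcal B$, then applies to the pair.

2) Take a component that is neither a single agent nor a scalar pair. If it contains a directed cycle of length $q\ge3$, place the game of Proposition 3 on that cycle, with $1<\mu<\sec(\pi/q)$.

Otherwise, every arc in the component has a reverse arc, because each arc lies on a directed cycle. If the component has at least three agents, it contains a two-way path on three agents. If it has two agents, one has dimension at least two. In either case, use the corresponding game of Proposition 4.

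The chosen game occupies the first coordinate of each participating agent, or the first two coordinates of the merged agent. For every remaining coordinate $s$, add $-s^2/2$ to its owner's payoff. Give the nonparticipating agents any sensitivities. The result is a quadratic game on $\Gamma$ with $M+M^{\rm T}<0$.

Split $z=(z',z'')$ into the chosen and remaining coordinates. In (4), $z'$ solves the model of the chosen game, which has an expanding cone $\mathcal C$, while $|z''|$ is nonincreasing. Therefore

$$\{(z',z''):\ z'\in\mathcal C,\ |z''|\le\|z'\|\}$$

is expanding in the norm $\max\{\|z'\|,|z''|\}$.

While $M$ is nonsingular, the data depend continuously on the coefficients of a quadratic game. By Lemma 2, the equilibrium is unstable for all sufficiently close games and sensitivities. These games still satisfy $M+M^{\rm T}<0$, and hence Assumption 1.

Finally, for each arc $j\to i$, add a small linear term in $x_j$ to $J_i$ so that $e_{ij}\ne0$, and raise each $\alpha_i^{\rm H}$ slightly. Assumption 2 and the strict inequalities $\alpha_i^{\rm L}<\alpha_i^{\rm H}$ then hold. A small neighborhood of this point is the required open set. $\square$

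***Proof of Theorem 3.*** Put $A=M\bar\alpha$, and write $\alpha_i=\bar\alpha_i(1+\delta_is_i)$ with $s_i\in[-1,1]$. Work in a neighborhood of $x^*$ on which $|g(x)|$ is comparable to $|x-x^*|$, and on which $Dg$ and all $\nabla_jJ_i$ are within $\delta^2$ of their equilibrium values. Let $P_i$ project onto the coordinates of agent $i$. Then

$$\dot z=Az+\sum_i\delta_is_iAP_iz+O(\delta^2|z|).$$

Choose linear coordinates $(\xi,\zeta)$ in which $A$ is block diagonal, with $\xi=r(\cos\theta,\sin\theta)$ in the dominant plane. We can arrange that the unperturbed flow satisfies $\dot r=\psi r$, $\dot\theta=\omega$, and $\frac{d}{dt}|\zeta|\le(\psi-2\gamma)|\zeta|$ for some $\gamma>0$. For the actual flow and a constant $c_0>0$,

$$\tfrac{d}{dt}|\zeta|\le(\psi-2\gamma)|\zeta|+c_0\delta(r+|\zeta|),\qquad\dot r\ge\psi r-c_0\delta(r+|\zeta|).$$

Let $c_1=2c_0/\gamma$, require $c_1\delta_0<1$, and put $\mathcal C=\{|\zeta|\le c_1\delta r\}$.

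Where $|\zeta|\ge c_1\delta r$, we have $\frac{d}{dt}|\zeta|\le(\psi-\gamma)|\zeta|$. Where $0<|\zeta|\le r$, we have $\dot r>(\psi-\gamma)r$. So the ratio $|\zeta|/r$ decreases while it lies in $[c_1\delta,1]$, and $\mathcal C$ is forward invariant. Until a solution enters $\mathcal C$, its norm is at most a $\delta$-dependent constant times $e^{(\psi-\gamma)t}|z(0)|$. It remains to estimate $r$ inside $\mathcal C$.

There,

$$\dot\theta=\omega+O(\delta),\qquad\tfrac{d}{dt}\log r=\psi+\sum_i\delta_is_iF_i(\theta)+O(\delta^2),$$

where each $F_i$ is a quadratic form in $(\cos\theta,\sin\theta)$. Let $\ell_i(\theta)$ be the value of $\sigma_i(\cdot,\bar\alpha)$ at $r=1$, $\zeta=0$. By hypothesis, $\ell_i$ is a nonzero sinusoid. Uniformly in $\beta\in\mathcal B$,

$$\dot J_i(x,\beta)=r\bigl(\ell_i(\theta)+O(\delta)\bigr).$$

Hence, if $\delta_i>0$, then $s_i=\operatorname{sgn}\ell_i(\theta)$ outside a set of phases of measure $O(\delta)$ in each revolution. Since $F_i(\theta+\pi)=F_i(\theta)$ and $\ell_i(\theta+\pi)=-\ell_i(\theta)$,

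$$\int_0^{2\pi}F_i(\theta)\operatorname{sgn}\ell_i(\theta)\,d\theta=0.$$

For small $\delta_0$, we may change the integration variable from $t$ to $\theta$. A full revolution lasts $2\pi/\omega+O(\delta)$ and changes $\log r-\psi t$ by $O(\delta^2)$. An incomplete revolution changes it by $O(\delta)$. Thus, for a nonzero solution starting in $\mathcal C$,

$$\left|\log\frac{r(t)}{r(0)}-\psi t\right|\le c\delta^2t+O(\delta).$$

Together with the estimate outside $\mathcal C$, this gives both bounds. The coordinates, the spectral gap, the frequency, and the amplitudes of the $\ell_i$ can all be controlled uniformly for nearby data. Therefore $c$ and $\delta_0$ are locally uniform. $\square$
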